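# A SHORT PROOF OF THE CONVERGENCE THEOREM FOR TUY'S IMPLICIT SPACE COVERING METHOD

Claude

*Autonomous unpublished manuscript*

## 1. INTRODUCTION

This note deals with the following problem, studied by Tuy [5]:

(P) *Given a convex set $C\subset R^n$ having interior points and a set $D\subset R^n$, not assumed convex, find a point common to both.*

Tuy's method searches halflines issuing from an interior point of $C$. Their directions are supplied by the vertices of a decreasing sequence of polytopes. The main theorem of [5] says that, under the assumptions recalled below (chiefly, $C$ strictly convex and $D$ robust), the search succeeds in finitely many steps whenever $D$ meets the interior of $C$.

The proof in [5] establishes the limiting behaviour of the polytopes and then a density property of the selected vertices. We give a direct proof which needs neither. We choose in advance *one point outside $C$ that no unsuccessful step can cut off*. This point keeps the selected vertices away from $C$, whereas in an infinite run they would have to approach $C$.

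The hypotheses are those of [5]. In particular, $C$ need not be closed or bounded. We make one convention explicit: the function used to select vertices is nonnegative. This is used tacitly in [5], and the theorem is false without it (Remark 1).

## 2. BASIC ASSUMPTIONS

The standing assumptions are as follows.

(I) A point $w\in(\operatorname{int}C)\setminus D$ is given.

(II) $C\cap D$ is bounded, and a supporting hyperplane to $C$ can be computed at each point of the boundary $\partial C$.

(III) Let $\Gamma(z)$ be the part lying in $C$ of the halfline from $w$ through $z$. For each $z$, one can either produce a point of $\Gamma(z)\cap D$ or certify that there is none.

(IV) $C$ is *strictly convex*: no nondegenerate segment lies in $\partial C$.

(V) $D$ is *robust*: $D\subset\operatorname{cl}(\operatorname{int}D)$.

After a translation we may, and shall, take $w=0$.

## 3. THE ALGORITHM

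A *separator* for $C$ with respect to $D$ is a function $\rho:R^n\to[0,\infty)$ with two properties:

1) $\rho$ vanishes on $C$, and $\rho(z^\nu)\to0$ for every sequence $z^\nu\notin C$ that converges to a point of $\partial C$ and satisfies $\Gamma(z^\nu)\cap D=\emptyset$;

2) if $z^\nu$ is bounded and $\rho(z^\nu)\to0$, then the distance $d(z^\nu,C)$ tends to $0$.

An example is $\rho(z)=d(z,C)$. Put $\widetilde D=\bigcup_{t\ge1}tD$.

**Algorithm A** (Tuy [5]). Choose a separator $\rho$ and a polytope $S_1\supset C\cap\widetilde D$ having no vertex on $\partial C$.

*Step $k=1,2,\ldots$* Let $z^k$ maximize $\rho$ among the vertices of $S_k$. If $\Gamma(z^k)$ meets $D$, return a point of the intersection and stop. If not, let $u^k$ be the point where the halfline from $0$ through $z^k$ meets $\partial C$. Take a supporting halfspace $L_k$ to $C$ at $u^k$ and put $S_{k+1}=S_k\cap L_k$.

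*Remark 1.* In [5] a separator is introduced as a real-valued function, and its nonnegativity is used in the proof of Lemma 2 there. To see that the sign matters, take
$$C=[-1,1],\qquad D=[\tfrac14,\tfrac12],\qquad S_1=[-\tfrac12,2],\qquad \rho=-d(\cdot,C).$$
All the other requirements are met. Yet every step selects $z^k=-\frac12$, finds nothing, and leaves the polytope unchanged.

## 4. CONVERGENCE

Let $\gamma(x)=\inf\{t>0:x\in tC\}$ be the gauge of $C$. Since $0\in\operatorname{int}C$, this function is finite, continuous, positively homogeneous and subadditive (hence convex), with $\operatorname{int}C=\{\gamma<1\}$ and $\operatorname{cl}C=\{\gamma\le1\}$ (see e.g. [3]). Assumption (IV) gives
$$\gamma(x+y)<2\qquad\text{for distinct }x,y\in\operatorname{cl}C. \tag{1}$$
Indeed, $\gamma\le1$ on $[x,y]$, so equality at the midpoint would force equality on the whole segment.

Each $L_k$ has $0$ in its interior, so $L_k=\{x:a_k(x)\le1\}$ with $a_k$ linear and $a_k(u^k)=1$. Since $a_k\le t$ on $tC$, and $z^k$ is a positive multiple of $u^k$,
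$$a_k\le\gamma,\qquad a_k(z^k)=\gamma(z^k). \tag{2}$$

**THEOREM** (Tuy). *Assume (I)–(V). If $(\operatorname{int}C)\cap D\ne\emptyset$, then Algorithm A stops at some step with a point of $C\cap D$.*

*Proof.* **a) Choice of a point $q$.** By (V), the open set $U=\operatorname{int}C\cap\operatorname{int}D$ is nonempty. The algorithm stops as soon as $z^k$ lies in the open cone $K=\bigcup_{t>0}tU$.

Take $x\in U$; by (I), $x\neq0$. The points $tx$ with $t\ge1$ and $t\gamma(x)<1$ lie in $C\cap\widetilde D\subset S_1$. Since $S_1$ is compact, $\gamma(x)>0$ and
$$p=x/\gamma(x)\in S_1\cap\partial C\cap K.$$

Let $B$ be a closed ball about $0$ containing $S_1$. The set $E=(B\cap\operatorname{cl}C)\setminus K$ is compact and does not contain $p$, so $\max_{u\in E}\gamma(p+u)<2$ by (1). By subadditivity, every $q$ close enough to $p$ satisfies
$$\gamma(q+u)\le2\qquad\text{for all }u\in E. \tag{3}$$
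Being on $\partial C$, the point $p$ is not a vertex of $S_1$, so it is the midpoint of arbitrarily short nondegenerate segments in $S_1$. By (1), each of them has an endpoint outside $\operatorname{cl}C$. We can therefore fix $q\in S_1$ satisfying (3) and $\gamma(q)>1$.

**b) The point $q$ is never cut off.** The compact set $\{z\in S_1:\gamma(z)\ge\gamma(q)\}$ is at positive distance from $C$. By property 2), $\rho\ge\delta$ on this set for some $\delta>0$.

Suppose $q\in S_k$. As $\gamma$ is convex, some vertex of $S_k$ lies in that set. Hence
$$\rho(z^k)\ge\delta,\qquad\text{and so}\qquad z^k\notin C. \tag{4}$$
Thus $\gamma(z^k)\ge1$. If Step $k$ does not stop, then $z^k\notin K$, so $u^k=z^k/\gamma(z^k)\in E$. By (2) and (3),
$$a_k(q)=a_k(q+u^k)-1\le\gamma(q+u^k)-1\le1, \tag{5}$$
whence $q\in S_{k+1}$. By induction, every step reached is well defined and satisfies (4).

**c) Termination.** Suppose the algorithm never stops, and let $\bar z$ be the limit of a subsequence of $\{z^k\}\subset S_1$. The $S_k$ are closed and nested, so $\bar z$ lies in every $L_k$. By (4) and (2),
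$$1\le\gamma(z^k)=a_k(\bar z)+a_k(z^k-\bar z)\le1+\gamma(z^k-\bar z). \tag{6}$$
Passing to the limit gives $\gamma(\bar z)=1$, that is, $\bar z\in\partial C$. Since $z^k\notin C$ and $\Gamma(z^k)\cap D=\emptyset$, property 1) yields $\rho(z^k)\to0$ along the subsequence. This contradicts (4). ∎

The only earlier proof for general separators known to us is that of [5], which rests on four lemmas. Apart from a remark on robustness, they show successively that:

- cluster points of $\{z^k\}$ lie on $\partial C$, by a packing argument and a limit of supporting hyperplanes;
- $\bigcap_kS_k\subset\operatorname{cl}C$;
- every point of $S_1\cap\partial C$ is a cluster point of $\{z^k\}$, by a second limit of hyperplanes, taken along the steps that cut off an auxiliary sequence.

Here the first statement reduces to the line (6). The other two are replaced by the invariant $q\in S_k$, which is checked in the line (5). Only one subsequence is extracted, and no limit of hyperplanes is taken. The invariant also proves that $z^k\notin C$ and that $u^k$ exists, which [5] takes for granted.

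Several ingredients are borrowed. The open set of successful halflines and the segment through the non-vertex $p$ both occur in [5]. The cuts are those of Veinott's supporting hyperplane method [7]. Their description (2) by the gauge is used by Serrano, Schwarz and Gleixner [4] to reduce that method to the cutting plane method of Cheney–Goldstein [1] and Kelley [2], and (6) is the classical convergence estimate for the latter. The compactness step behind (3) is the familiar argument that strict convexity is locally uniform in finite dimension. What this note adds is the use of (3) and (5) to fix one surviving point before the algorithm starts.

## 5. APPLICATION TO GLOBAL OPTIMIZATION PROBLEMS

The first application in [5] shows why nonclosed sets $C$ must be allowed. Let $f:R^n\to R$ be strictly convex with bounded level sets, to be minimized over a robust set $D$. Given $x^0\in D$ and $\alpha>0$, put
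$$C=\{x:f(x)<f(x^0)-\alpha\}.$$
This set is open and strictly convex. If (I)–(III) hold, the Theorem shows that Algorithm A finds a feasible point improving on $x^0$ by more than $\alpha$ whenever one exists. According to [5], the version that selects vertices by the values of $f$ originated with Thuong; see [6], which we cite on that authority.

## 6. APPLICATION TO FIXED POINT PROBLEMS

The density lemma is invoked once more in [5], to minimize $\varphi(x)=\|F(x)-x\|$ for a continuous mapping $F$. For separators with respect to the empty set, such as $d(\cdot,C)$, the Theorem itself suffices.

Let $\Omega$ be a nonempty compact robust set and $\varphi:\Omega\to R$ a continuous function. Let $C$ be a compact strictly convex set with $\Omega\cup\{0\}\subset\operatorname{int}C$. Choose $S_1$ as for $D=\Omega$, and let $\rho$ be a separator with respect to the empty set. Run Algorithm A with the stopping test ignored. Denote by $m_k$ the least value of $\varphi$ on $\Omega\cap\bigcup_{i\le k}\Gamma(z^i)$, with $m_k=+\infty$ if this set is empty.

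**PROPOSITION.** *In any such infinite run, $m_k$ tends to $m=\min_\Omega\varphi$.*

*Proof.* Fix $\varepsilon>0$ and put $D=\{x\in\Omega:\varphi(x)<m+\varepsilon\}$. This set is nonempty and relatively open in $\Omega$, hence robust. If $0\in D$, then $\Gamma(z^1)$ meets $D$. Otherwise $w=0$, $\rho$ and $S_1$ are admissible for $D$, and the Theorem shows that some $\Gamma(z^k)$ meets $D$. (Its proof makes no use of the computability clauses in (II) and (III).) In either case $m\le m_k<m+\varepsilon$ for all large $k$. ∎
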